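# A Short Derivation of the Minimum Eigenvalue Distribution of Complex Correlated Non-Central Wishart Matrices with Rank-One Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $\mathbf W=\mathbf X^H\mathbf X$, where the $n\times m$ ($n\ge m$) complex Gaussian matrix $\mathbf X$ has a rank-one mean and independent rows with a common positive definite covariance. For $n=m$, Dharmawansa and McKay found the cumulative distribution function (c.d.f.) of the minimum eigenvalue of $\mathbf W$ by means of the non-central Wishart density and zonal polynomials. We give a short proof of their formula which uses neither. Randomizing the mean makes $\mathbf W$ central and its minimum eigenvalue exponential, and the formula is then read off from one scalar Laplace transform. For every $n\ge m$, the same argument expresses the c.d.f. through $n-m+1$ confluent hypergeometric functions of two variables.

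## 1. Introduction

The minimum eigenvalue of a Wishart matrix controls the performance of linear receivers in multiple-antenna communications [13], and it underlies tests for weak instruments in econometrics [14]. A wireless channel with a line-of-sight path and correlated antennas leads to a complex Wishart matrix which is both non-central and correlated, with a mean of rank one.

For central complex matrices, the minimum eigenvalue distribution is known for arbitrary covariance [5, 15]. In the correlated non-central case, the main result of Dharmawansa and McKay [3, Theorem 1] gives the c.d.f. when the mean has rank one and the dimension $m$ equals the number of degrees of freedom $n$. Their proof starts from the non-central density of James [8] and expands its hypergeometric function of matrix argument in zonal polynomials. It then discards the partitions with more than one part, applies the formula for the Laplace integral of a zonal polynomial over the positive definite cone, and re-sums. Further matrix integrals yield the cases $m=2$ and $(n,m)=(4,3)$.

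Later, Dharmawansa [2] treated all $n\ge m$ for rank-one mean and identity covariance, using the joint eigenvalue density, a contour integral and orthogonal polynomials. Morales-Jimenez et al. [11] took the formula of [3] as given and rewrote it in terms of Marcum $Q$-functions. For general covariance, we know of no proof other than the one in [3].

In this paper, we prove [3, Theorem 1] in full without the non-central density, zonal polynomials or any joint eigenvalue density. We replace the left factor of the mean by a Gaussian vector with entries of variance $1/z$. This makes the matrix central, so that the required probability is a single exponential. As a function of $z$, the same probability is a Laplace transform of the non-central probability that we seek. The argument also covers all $n\ge m$, still with rank-one mean. It recovers [3, Corollary 1 and Theorem 3], and gives the c.d.f. of [3, Theorem 2] in a different form.

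The ingredients have precedents. That a Gaussian mean turns a non-central Wishart matrix into a central one is noted in [3, Definition 4] for the gamma-Wishart model of [1]; more general mixture identities appear in [6, 9]. Laplace inversion in a radial variable was used for rank-one spiked covariances by Mo [10]. The central calculation is the familiar shift of the positive definite cone [3, 12], and the transform pair that we need is a tabulated one, also used in [11]. Our contribution is to invert the mixture, so that the non-central theorem follows from the central one.

## 2. Preliminaries and Elementary Integrals

### 2.1. Preliminaries

We keep the notation of [3]. Thus $(\cdot)^H$ is the conjugate transpose, $|\cdot|$ is the determinant, $\operatorname{etr}(\cdot)=\exp(\operatorname{tr}(\cdot))$, and $(\alpha)_k=\alpha(\alpha+1)\cdots(\alpha+k-1)$. The cone of $m\times m$ Hermitian positive definite matrices is $\mathcal H_m^+$. We write $e_k(\mathbf B)$ for the $k$th elementary symmetric function of the eigenvalues of $\mathbf B$, with $e_0=1$.

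**Definition 1.** Let $n\ge m$, $\boldsymbol\Upsilon\in\mathbb C^{n\times m}$ and $\boldsymbol\Sigma\in\mathcal H_m^+$. We write $\mathbf X\sim\mathcal{CN}_{n,m}(\boldsymbol\Upsilon,\mathbf I_n\otimes\boldsymbol\Sigma)$ if the rows $\mathbf r$ of $\mathbf X-\boldsymbol\Upsilon$ are independent circularly symmetric complex Gaussian vectors with $E[\mathbf r^H\mathbf r]=\boldsymbol\Sigma$. The matrix $\mathbf W=\mathbf X^H\mathbf X$ is then called Wishart, and we put

$$
\boldsymbol\Theta=\boldsymbol\Sigma^{-1}\boldsymbol\Upsilon^H\boldsymbol\Upsilon,\qquad \eta=\operatorname{tr}(\boldsymbol\Theta),\qquad \mu=\operatorname{tr}(\boldsymbol\Theta\boldsymbol\Sigma^{-1}).
$$

In the central case $\boldsymbol\Upsilon=\mathbf 0$, we denote $P(\lambda_{\min}(\mathbf W)>x)$ by $S_n(x;\boldsymbol\Sigma)$. The density of $\mathbf W$ on $\mathcal H_m^+$ is then [7]

$$
f(\mathbf W)\ \propto\ |\mathbf W|^{n-m}\operatorname{etr}(-\boldsymbol\Sigma^{-1}\mathbf W). \tag{1}
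$$

The normalizing constant will not be needed. For completeness, Appendix A recalls a short proof of (1).

**Definition 2.** For integers $1\le\alpha\le\gamma$, the confluent hypergeometric function of two variables is

$$
\Phi_3(\alpha,\gamma,v,y)=\sum_{j,k=0}^\infty\frac{(\alpha)_j}{(\gamma)_{j+k}}\frac{v^jy^k}{j!\,k!}
=\sum_{k=0}^\infty\frac{y^k}{k!\,(\gamma)_k}\,{}_1F_1(\alpha;\gamma+k;v). \tag{2}
$$

The two forms agree because $(\gamma)_{j+k}=(\gamma)_k(\gamma+k)_j$. Since $(\alpha)_j\le(\gamma)_{j+k}$, the series converges absolutely and is continuous in $(v,y)$.

We also use the uniqueness theorem for Laplace transforms: two continuous functions on $(0,\infty)$ coincide if their transforms converge absolutely and agree for all $z>0$.

### 2.2. Elementary Integrals

The first two lemmas are known; see [4, 5, 15] and [11, Eq. (8)] respectively. They are the only lemmas needed for the square case.

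**Lemma 1.** *For $\boldsymbol\Sigma\in\mathcal H_m^+$ and $x\ge0$, we have $S_m(x;\boldsymbol\Sigma)=\operatorname{etr}(-x\boldsymbol\Sigma^{-1})$.*

*Proof.* The event $\lambda_{\min}(\mathbf W)>x$ says that $\mathbf W=x\mathbf I_m+\mathbf Y$ with $\mathbf Y\in\mathcal H_m^+$. For $n=m$, (1) gives $f(x\mathbf I_m+\mathbf Y)=\operatorname{etr}(-x\boldsymbol\Sigma^{-1})f(\mathbf Y)$, and $f$ integrates to one. $\square$

**Lemma 2.** *For integers $1\le\alpha\le\gamma$, and for $\eta,y\ge0$ and $z>0$,*

$$
\int_0^\infty e^{-zs}\,\frac{s^{\gamma-1}}{\Gamma(\gamma)}\,e^{-\eta s}\,\Phi_3(\alpha,\gamma,\eta s,ys)\,ds
=z^{-\alpha}(z+\eta)^{\alpha-\gamma}\exp\Big(\frac{y}{z+\eta}\Big). \tag{3}
$$

*Proof.* The terms of the double series in (2) are non-negative, so we may integrate them one by one. This gives

$$
\sum_{j,k=0}^\infty\frac{(\alpha)_j\,\eta^jy^k}{j!\,k!\,(z+\eta)^{\gamma+j+k}}
=(z+\eta)^{-\gamma}\Big(1-\frac{\eta}{z+\eta}\Big)^{-\alpha}\exp\Big(\frac{y}{z+\eta}\Big),
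$$

by the binomial and exponential series. $\square$

For rectangular matrices, Lemma 1 acquires a polynomial factor, as in [15, Eq. (10)]. Let $\mathbf G\sim\mathcal{CN}_{m,m}(\mathbf 0,\mathbf I_m\otimes\mathbf I_m)$, and define a polynomial in the entries of an $m\times m$ Hermitian matrix $\mathbf B$ by

$$
q_n(\mathbf B)=\frac{E\big[\,|\mathbf B+\mathbf G^H\mathbf G|^{n-m}\big]}{E\big[\,|\mathbf G^H\mathbf G|^{n-m}\big]}. \tag{4}
$$

**Lemma 3.** *For $n\ge m$, $\boldsymbol\Sigma\in\mathcal H_m^+$ and $x\ge0$,*

$$
S_n(x;\boldsymbol\Sigma)=\operatorname{etr}(-x\boldsymbol\Sigma^{-1})\,q_n(x\boldsymbol\Sigma^{-1}).
$$

*Moreover, $q_{m+1}(\mathbf B)=\sum_{k=0}^m e_k(\mathbf B)/k!$.*

*Proof.* See Appendix B.

## 3. Minimum Eigenvalue Distributions

We first relate the non-central probability to the central one. Fix $x\ge0$, and let $\mathcal E$ be the set of $n\times m$ matrices $\mathbf X$ with $\lambda_{\min}(\mathbf X^H\mathbf X)>x$. Write the rank-one mean as $\boldsymbol\Upsilon=\mathbf a\mathbf b^H$ with $\|\mathbf a\|=1$, so that $\boldsymbol\Theta=\boldsymbol\Sigma^{-1}\mathbf b\mathbf b^H$ and $\eta=\mathbf b^H\boldsymbol\Sigma^{-1}\mathbf b>0$. With $\mathbf Z\sim\mathcal{CN}_{n,m}(\mathbf 0,\mathbf I_n\otimes\boldsymbol\Sigma)$, define

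$$
p(s)=P\big(\mathbf Z+\sqrt s\,\boldsymbol\Upsilon\in\mathcal E\big),\qquad s\ge0 .
$$

The required c.d.f. is $F_{\min}(x)=1-p(1)$. The function $p$ is bounded, and it is continuous because translation of a density is continuous in $L^1$.

Left multiplication by a unitary matrix preserves both $\mathcal E$ and the law of $\mathbf Z$. Given $\mathbf g\in\mathbb C^n$, choose a unitary matrix taking $\mathbf g$ to $\|\mathbf g\|\mathbf a$. It follows that

$$
P\big(\mathbf Z+\mathbf g\mathbf b^H\in\mathcal E\big)=p\big(\|\mathbf g\|^2\big). \tag{5}
$$

Now fix $z>0$, and let $\mathbf g$ be independent of $\mathbf Z$, with independent $\mathcal{CN}(0,1/z)$ entries. Then $\|\mathbf g\|^2$ has the gamma density $z^ns^{n-1}e^{-zs}/\Gamma(n)$. The rows of $\mathbf Z+\mathbf g\mathbf b^H$ are independent circularly symmetric Gaussian vectors with *zero* mean and covariance $\boldsymbol\Sigma_z=\boldsymbol\Sigma+z^{-1}\mathbf b\mathbf b^H$. Averaging (5) over $\mathbf g$ therefore gives

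$$
\int_0^\infty e^{-zs}\,\frac{s^{n-1}}{\Gamma(n)}\,p(s)\,ds=z^{-n}S_n(x;\boldsymbol\Sigma_z). \tag{6}
$$

Finally, by the Sherman–Morrison formula,

$$
\boldsymbol\Sigma_z^{-1}=\boldsymbol\Sigma^{-1}-\frac{\boldsymbol\Theta\boldsymbol\Sigma^{-1}}{z+\eta},
\qquad
\operatorname{tr}(\boldsymbol\Sigma_z^{-1})=\operatorname{tr}(\boldsymbol\Sigma^{-1})-\frac{\mu}{z+\eta}. \tag{7}
$$

### 3.1. Square Matrices

We can now prove the main result of [3].

**Theorem 1** (Dharmawansa and McKay). *Suppose that $\boldsymbol\Sigma\in\mathcal H_m^+$ and that $\boldsymbol\Upsilon\in\mathbb C^{m\times m}$ has rank one. If $\mathbf X\sim\mathcal{CN}_{m,m}(\boldsymbol\Upsilon,\mathbf I_m\otimes\boldsymbol\Sigma)$, then the minimum eigenvalue of $\mathbf W=\mathbf X^H\mathbf X$ has c.d.f.*

$$
F_{\min}(x)=1-e^{-\eta}\operatorname{etr}(-x\boldsymbol\Sigma^{-1})\sum_{k=0}^\infty\frac{(x\mu)^k}{k!\,(m)_k}\,{}_1F_1(m;m+k;\eta),\qquad x\ge0. \tag{8}
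$$

*Proof.* By Lemma 1 and (7), the right side of (6) with $n=m$ equals

$$
\operatorname{etr}(-x\boldsymbol\Sigma^{-1})\,z^{-m}\exp\Big(\frac{x\mu}{z+\eta}\Big).
$$

Compare this with (3) for $\alpha=\gamma=m$ and $y=x\mu$. Uniqueness of the Laplace transform gives

$$
p(s)=\operatorname{etr}(-x\boldsymbol\Sigma^{-1})\,e^{-\eta s}\,\Phi_3(m,m,\eta s,x\mu s),\qquad s>0 .
$$

Setting $s=1$ and using (2) yields (8). $\square$

**Remark 1.** The proof explains why the mean enters (8) only through $\eta$ and $\mu$. The central law depends only on the trace of the inverse covariance, and by (7) these two numbers determine how that trace changes.

### 3.2. Rectangular Matrices

Put $\mathbf R=\boldsymbol\Theta\boldsymbol\Sigma^{-1}/\eta$ and $\mathbf A=\boldsymbol\Sigma^{-1}-\mathbf R$. Both are Hermitian, and $\mathbf R$ has rank one. Hence $|x\mathbf A+ux\mathbf R+\mathbf G^H\mathbf G|$ has degree at most one in the scalar $u$. We may therefore define polynomials $c_0(x),\dots,c_{n-m}(x)$ by

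$$
q_n(x\mathbf A+ux\mathbf R)=\sum_{j=0}^{n-m}c_j(x)\,u^j. \tag{9}
$$

These polynomials determine the c.d.f. for any number of degrees of freedom $n\ge m$.

**Theorem 2.** *Suppose that $n\ge m$, that $\boldsymbol\Sigma\in\mathcal H_m^+$, and that $\boldsymbol\Upsilon\in\mathbb C^{n\times m}$ has rank one. If $\mathbf X\sim\mathcal{CN}_{n,m}(\boldsymbol\Upsilon,\mathbf I_n\otimes\boldsymbol\Sigma)$, then the minimum eigenvalue of $\mathbf W=\mathbf X^H\mathbf X$ has c.d.f.*

$$
F_{\min}(x)=1-e^{-\eta}\operatorname{etr}(-x\boldsymbol\Sigma^{-1})\sum_{j=0}^{n-m}c_j(x)\,\Phi_3(n-j,n,\eta,x\mu),\qquad x\ge0. \tag{10}
$$

*Proof.* By (7), $\boldsymbol\Sigma_z^{-1}=\mathbf A+u\mathbf R$ with $u=z/(z+\eta)$. By Lemma 3 and (9), the right side of (6) equals

$$
\operatorname{etr}(-x\boldsymbol\Sigma^{-1})\sum_{j=0}^{n-m}c_j(x)\,z^{-(n-j)}(z+\eta)^{-j}\exp\Big(\frac{x\mu}{z+\eta}\Big).
$$

Apply (3) to the $j$th term, with $\alpha=n-j$, $\gamma=n$ and $y=x\mu$. Uniqueness of the Laplace transform gives

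$$
p(s)=\operatorname{etr}(-x\boldsymbol\Sigma^{-1})\,e^{-\eta s}\sum_{j=0}^{n-m}c_j(x)\,\Phi_3(n-j,n,\eta s,x\mu s),
$$

and we set $s=1$. $\square$

**Remark 2.** For computing the $c_j$, one may use the evaluation of the central probability by Wirtz and Guhr [15, Eqs. (14)–(15)]. In our notation, after reversing the order of the rows, it reads

$$
q_n(\mathbf B)=\det\left[\sum_{k=0}^m\frac{e_k(\mathbf B)}{(k+i-j)!}\right]_{i,j=1}^{n-m},
$$

where $1/l!=0$ for $l<0$. None of our proofs relies on this formula.

The coefficients are especially simple when there is one extra degree of freedom.

**Corollary 1.** *Under the hypotheses of Theorem 2 with $n=m+1$, formula (10) holds with*

$$
c_0(x)=\sum_{k=0}^m e_k(\mathbf A)\frac{x^k}{k!},\qquad
c_1(x)=\sum_{k=1}^m\big(e_k(\boldsymbol\Sigma^{-1})-e_k(\mathbf A)\big)\frac{x^k}{k!}.
$$

*Proof.* Evaluate (9) at $u=0$ and $u=1$, and use the second part of Lemma 3. $\square$

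**Remark 3.** We have $e_1(\mathbf A)=\operatorname{tr}(\boldsymbol\Sigma^{-1})-\mu/\eta$. Also, $e_m(\boldsymbol\Sigma_z^{-1})=1/|\boldsymbol\Sigma_z|$ and $e_{m-1}(\boldsymbol\Sigma_z^{-1})=\operatorname{tr}(\boldsymbol\Sigma_z)/|\boldsymbol\Sigma_z|$, where $|\boldsymbol\Sigma_z|=(1+\eta/z)|\boldsymbol\Sigma|$. Letting $z\to0$ gives $e_m(\mathbf A)=0$ and $e_{m-1}(\mathbf A)=\operatorname{tr}(\boldsymbol\Theta\boldsymbol\Sigma)/(\eta|\boldsymbol\Sigma|)$. For $(n,m)=(4,3)$ we obtain

$$
\begin{aligned}
c_0(x)&=1+\Big(\operatorname{tr}(\boldsymbol\Sigma^{-1})-\frac\mu\eta\Big)x+\frac{\operatorname{tr}(\boldsymbol\Theta\boldsymbol\Sigma)}{2\eta|\boldsymbol\Sigma|}x^2,\\
c_1(x)&=\frac\mu\eta x+\Big(\operatorname{tr}(\boldsymbol\Sigma)-\frac{\operatorname{tr}(\boldsymbol\Theta\boldsymbol\Sigma)}{\eta}\Big)\frac{x^2}{2|\boldsymbol\Sigma|}+\frac{x^3}{6|\boldsymbol\Sigma|},
\end{aligned}
$$

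which is [3, Theorem 3]. In the same way, $(n,m)=(3,2)$ gives [3, Corollary 1].

## 4. Conclusions

For a complex Wishart matrix with rank-one mean, the minimum eigenvalue distribution follows from the central one by a scalar Laplace inversion. In the square case the central law is exponential, which gives the formula of Dharmawansa and McKay directly. For $n>m$, each extra degree of freedom contributes one further term. We have not treated means of higher rank, nor the maximum eigenvalue and gamma-Wishart results of [3].

## Appendix A. Proof of the Central Density (1)

This argument is standard. Let $\nu$ be the image of Lebesgue measure on $\mathbb C^{n\times m}$ under $\mathbf X\mapsto\mathbf X^H\mathbf X$. For $\mathbf T\in\mathcal H_m^+$, a Gaussian integral gives

$$
\int\operatorname{etr}(-\mathbf T\mathbf W)\,d\nu(\mathbf W)=\pi^{nm}|\mathbf T|^{-n}.
$$

The substitution $\mathbf W=\mathbf T^{-1/2}\mathbf Y\mathbf T^{-1/2}$ has Jacobian $|\mathbf T|^{-m}$, as one sees entry by entry in an eigenbasis of $\mathbf T$. Hence

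$$
\int_{\mathcal H_m^+}\operatorname{etr}(-\mathbf T\mathbf W)|\mathbf W|^{n-m}d\mathbf W
=|\mathbf T|^{-n}\int_{\mathcal H_m^+}\operatorname{etr}(-\mathbf Y)|\mathbf Y|^{n-m}d\mathbf Y .
$$

The last integral is finite, since $\operatorname{tr}(\mathbf Y)$ bounds the modulus of every entry of $\mathbf Y\in\mathcal H_m^+$. Two measures whose Laplace transforms are finite and equal on a non-empty open set coincide. Thus $\nu$ is a constant multiple of $|\mathbf W|^{n-m}d\mathbf W$ on $\mathcal H_m^+$. In the central case the density of $\mathbf X$ is proportional to $\operatorname{etr}(-\boldsymbol\Sigma^{-1}\mathbf X^H\mathbf X)$, and (1) follows. $\square$

## Appendix B. Proof of Lemma 3

Integrate (1) over the set where $\lambda_{\min}(\mathbf W)>x$, substituting $\mathbf W=x\mathbf I_m+\boldsymbol\Sigma^{1/2}\mathbf Y\boldsymbol\Sigma^{1/2}$. This gives

$$
S_n(x;\boldsymbol\Sigma)=C\operatorname{etr}(-x\boldsymbol\Sigma^{-1})\int_{\mathcal H_m^+}|x\boldsymbol\Sigma^{-1}+\mathbf Y|^{n-m}\operatorname{etr}(-\mathbf Y)\,d\mathbf Y,
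$$

with $C$ independent of $x$. By (1), the density of $\mathbf G^H\mathbf G$ is proportional to $\operatorname{etr}(-\mathbf Y)$, so the integral is a constant multiple of $q_n(x\boldsymbol\Sigma^{-1})$. Since $S_n(0;\boldsymbol\Sigma)=q_n(\mathbf 0)=1$, the first assertion follows.

For the second, the law of $\mathbf G^H\mathbf G$ is invariant under unitary conjugation, so we may take $\mathbf B=\operatorname{diag}(\beta_1,\dots,\beta_m)$. Then

$$
|\mathbf B+\mathbf G^H\mathbf G|=\sum_{J\subseteq\{1,\dots,m\}}|\mathbf G_J^H\mathbf G_J|\prod_{i\in J}\beta_i,
$$

where $\mathbf G_J$ is $\mathbf G$ with the columns in $J$ deleted, and an empty determinant equals one.

Suppose that $J$ has $k$ elements. By the Cauchy–Binet formula, $|\mathbf G_J^H\mathbf G_J|$ is the sum of the squared moduli of $\binom mk$ minors of order $m-k$. Each squared modulus has mean $(m-k)!$, because the terms in the permutation expansion of the minor are orthonormal in $L^2$. Hence $E\big[\,|\mathbf G_J^H\mathbf G_J|\,\big]=m!/k!$. Summing over $J$, and dividing by $E\big[\,|\mathbf G^H\mathbf G|\,\big]=m!$, completes the proof. $\square$
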